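\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\OPT}{\mathsf{OPT}_n}
\newcommand{\dapp}{\delta_{\mathrm{approx}}}

\title{A Reassignment Proof of the Condition-Number Principle\\ for Prototype Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global stability theorem of Li and Cao, which bounds the misclassification rate of a near-optimal prototype clustering. The proof keeps the candidate's prototypes in place and returns each misassigned point to its benchmark cluster. Every such move saves a definite amount of loss, and the total saving cannot exceed the optimality gap. No estimate is needed for the correctly assigned points or for the cost of the benchmark. The resulting inequality is sharp and implies the original theorem under its original hypotheses. It contains neither a benchmark approximation error nor an additive displacement term. A similar argument gives a short proof of Li and Cao's sufficient conditions for exact recovery of two clusters.
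\end{abstract}

\section{Introduction}

\subsection{From objective values to partitions}

Methods such as $k$-means and $k$-medoids search for a clustering of small total loss, while their users care mainly about the groups that come out. Since the search is rarely exact, one would like to know that every solution of nearly minimal loss has nearly the right groups.

Li and Cao \cite{LC} proved a deterministic guarantee of this kind for a general loss $g$ on a metric space. Suppose that the benchmark clusters lie in balls of radius $D$ whose centers are at least $2D+\gamma$ apart. Consider a solution whose loss is within a factor $1+\delta$ of the optimum $\OPT$ and whose prototypes are within $\eta<\gamma$ of these centers. Their main result \cite[Theorem~3.4]{LC} says that its misclassification rate $p$ satisfies
\begin{equation}\label{eq:LC}
p\;\le\;\frac{\OPT}{n\,\Delta_g(\gamma-\eta;D)}\,(\delta+\dapp)
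\;+\;\frac{L_g\,\eta}{\Delta_g(\gamma-\eta;D)}.
\end{equation}
Here $\Delta_g$ is a minimal increment of $g$, $L_g$ is a Lipschitz constant, and $\dapp$ is the optimality gap of the benchmark. Section~\ref{sec:setup} gives the definitions.

The proof in \cite{LC} is elementary. It compares the candidate $(\hat\cC,\hat\theta)$ with the benchmark $(\cC^*,\theta^*)$. These differ in both partition and prototypes, so any of the $n$ terms of the objective may change. That proof therefore needs three estimates: a penalty for misclassified points that is uniform in their distance from the center, a Lipschitz bound on what the remaining points can gain, and an upper bound on the difference between the two objective values.

\subsection{Our contribution: A comparison at fixed prototypes}

We compare $(\hat\cC,\hat\theta)$ with $(\cC^*,\hat\theta)$. The terms of the correctly assigned points then cancel exactly, and all we need to know about the second pair is that it is feasible. This has three consequences.

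\smallskip
\noindent\emph{1. A one-step proof.} Counting the saving on the points that move gives
\[
p\,\bigl[g(D+\gamma-\eta)-g(D+\eta)\bigr]\;\le\;\delta\,\OPT/n .
\]
The bracket is at least $\Delta_g(\gamma-\eta;D)-L_g\eta$, so \eqref{eq:LC} follows for all $\eta<\gamma$ (Theorem~\ref{thm:main}).

\smallskip
\noindent\emph{2. A stronger conclusion.} Whenever the right side of \eqref{eq:LC} is below one, the bracket is positive and $p$ is bounded by a multiple of $\delta$. In particular, $\delta=0$ then gives $p=0$, even if $\eta$ and $\dapp$ are positive.

\smallskip
\noindent\emph{3. Exact recovery.} Reassignment also shortens the proof of the two-cluster thresholds in \cite[Theorem~4.1]{LC}, and extends the linear-loss threshold to $k$-medoids (Theorem~\ref{thm:two}). The proof of the main theorem does not use this part.

\subsection{Related work}

The closest work is \cite{LC}, which contains the only earlier proof of \eqref{eq:LC} known to us. The framework below is theirs. The pair $(\cC^*,\hat\theta)$ also occurs in their Appendix~B. Their Lemma~B.2 shows that $\cC^*$ is the nearest-prototype partition of $\hat\theta$ when $\eta<\gamma/2$, and they use this to bound $\eta$ for $k$-means. That argument uses only that reassignment does not raise the loss. Our observation is that the size of the decrease already proves the main theorem.

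A second strand concerns reassignment itself, which is a classical device. It is the assignment step of Lloyd's algorithm \cite{Lloyd}, whose accuracy for approximate centers was analyzed by Kumar and Kannan \cite{KK}. Balcan, Blum and Gupta \cite{BBG} move points between fixed optimal centers to show that approximation-stable instances have few points of small margin. We use the same accounting in the opposite direction, from a margin to stability.

A third strand gives other conditions for recovery. For $k$-means, near-optimal clusterings are close to optimal ones under the spectral condition of Meil\u{a} \cite{Meila}, the separation condition of Ostrovsky et al.\ \cite{ORSS}, and the margin condition of Levrard \cite[Corollary~3]{Levrard}. Exact recovery of clusters in separated balls is studied by K{\l}opotek \cite{Klopotek} for $k$-means and by Nellore and Ward \cite{NW} for $k$-medoids. Matching clusters through their largest parts, as we do in Appendix~\ref{app:two}, also appears in \cite{Klopotek}. Our proofs do not rely on any of these results.

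\subsection{Organization}

Section~\ref{sec:setup} fixes the definitions. Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:examples} treats standard losses and the two-cluster model, and Section~\ref{sec:discussion} comments on the scope of the argument. Appendix~\ref{app} proves the two-cluster result and gives a case of equality in the main bound.

\section{Framework and geometric setup}\label{sec:setup}

This section recalls the setting of \cite{LC}. We write $D$ for the radius called $D_{\mathrm{eff}}$ there.

\subsection{Losses and increments}

Let $x_1,\dots,x_n$ be points of a metric space $(\mathcal X,d)$, let $\Theta\subseteq\mathcal X$ be the set of allowed prototypes, and let $k\ge2$. Write $[m]=\{1,\dots,m\}$, and let $\Pi_k$ be the set of permutations of $[k]$. A \emph{solution} consists of a partition $\cC=(C_1,\dots,C_k)$ of $[n]$ and a tuple $\theta\in\Theta^k$. Its objective value and the optimum are
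\[
\Ln(\cC,\theta):=\sum_{j=1}^k\sum_{i\in C_j}g\bigl(d(x_i,\theta_j)\bigr),
\qquad
\OPT:=\min_{\cC,\theta}\Ln(\cC,\theta).
\]
The loss $g:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, with $g(0)=0$. Its \emph{uniform increment} is
\[
\Delta_g(t;D):=\inf_{0\le r\le D}\{g(r+t)-g(r)\}.
\]

\subsection{Benchmark geometry}

The \emph{benchmark} is any fixed solution $(\cC^*,\theta^*)$, optimal or not. Its radius, separation and margin are
\[
D:=\max_{j\in[k]}\max_{i\in C_j^*}d(x_i,\theta_j^*),
\qquad
\Delta_0:=\min_{j\ne l}d(\theta_j^*,\theta_l^*),
\qquad
\gamma:=\Delta_0-2D.
\]
As in \cite{LC}, we assume that $\gamma>0$ and that $g$ is $L_g$-Lipschitz on $[0,D+\Delta_0]$. The number $\dapp\ge0$ in \eqref{eq:LC} is given by $\Ln(\cC^*,\theta^*)=(1+\dapp)\OPT$.

\subsection{Gap, displacement and misclassification}

A \emph{candidate with gap} $\delta\ge0$ is a solution $(\hat\cC,\hat\theta)$ such that
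\[
\Ln(\hat\cC,\hat\theta)\le(1+\delta)\OPT .
\]
It need not assign points to their nearest prototypes. Its \emph{displacement} and \emph{misclassification rate} are
\[
\eta:=\min_{\pi\in\Pi_k}\max_{j\in[k]}d(\hat\theta_j,\theta^*_{\pi(j)}),
\qquad
p:=\min_{\pi\in\Pi_k}\frac1n\sum_{j=1}^k\bigl|C_j^*\setminus\hat C_{\pi(j)}\bigr| .
\]
The two minima may be attained by different permutations. Under every labeling of the candidate, at least $np$ points have different labels in $\hat\cC$ and $\cC^*$.

\section{Main stability result}\label{sec:main}

We first name the amount that is saved by correcting one point, and then prove the theorem.

\subsection{The stability inequality}

\begin{definition}[Reassignment gain]
For $0\le\eta<\gamma$, put
\[
G:=g(D+\gamma-\eta)-g(D+\eta).
\]
\end{definition}

\begin{theorem}[Global stability]\label{thm:main}
Every candidate with gap $\delta$ and displacement $\eta<\gamma$ satisfies
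\begin{equation}\label{eq:gain}
p\,G\;\le\;\delta\,\OPT/n,
\end{equation}
and consequently
\begin{equation}\label{eq:main}
p\,\Delta_g(\gamma-\eta;D)\;\le\;\delta\,\OPT/n+L_g\eta .
\end{equation}
\end{theorem}

\begin{proof}
Label the candidate so that $d(\hat\theta_j,\theta_j^*)\le\eta$ for all $j$. For $i\in C_j^*$ and $l\ne j$, the triangle inequality gives
\begin{equation}\label{eq:dist}
d(x_i,\hat\theta_j)\le D+\eta,
\qquad
d(x_i,\hat\theta_l)\ge\Delta_0-D-\eta=D+\gamma-\eta .
\end{equation}
Keep $\hat\theta$ and replace $\hat\cC$ by $\cC^*$. At least $np$ points move, each of them saves at least $G$ by \eqref{eq:dist}, and no other term of the objective changes. If $G\le0$, then \eqref{eq:gain} is trivial. Otherwise it follows from
\[
np\,G\;\le\;\Ln(\hat\cC,\hat\theta)-\Ln(\cC^*,\hat\theta)\;\le\;(1+\delta)\OPT-\OPT .
\]
For \eqref{eq:main}, take $r=D$ in the definition of $\Delta_g$ to get
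\begin{equation}\label{eq:compare}
\Delta_g(\gamma-\eta;D)\;\le\;g(D+\gamma-\eta)-g(D)\;\le\;G+L_g\eta,
\end{equation}
then multiply by $p\in[0,1]$ and apply \eqref{eq:gain}.
\end{proof}

Dividing \eqref{eq:main} by $\Delta_g(\gamma-\eta;D)$ gives \eqref{eq:LC} with $\delta$ in place of the larger quantity $\delta+\dapp$. This proves \cite[Theorem~3.4]{LC} in full. If the divisor is zero, \eqref{eq:LC} is read as vacuous, as it is in \cite{LC}.

\subsection{Condition-number form}

Each point costs at most $g(D)$ in the benchmark, so
\begin{equation}\label{eq:opt}
\OPT\le n\,g(D).
\end{equation}
When $\Delta_g(\gamma;D)>0$, Li and Cao define the \emph{condition number} $\kappa:=g(D)/\Delta_g(\gamma;D)$. Substituting \eqref{eq:opt} into the two inequalities of Theorem~\ref{thm:main} gives the following bounds. The second implies \cite[Corollary~3.5]{LC}.

\begin{corollary}[Condition-number bounds]\label{cor:kappa}
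Consider a candidate as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $G>0$, then $p\le\delta\,g(D)/G$.
\item[(ii)] If $0<\Delta_g(\gamma;D)\le C\,\Delta_g(\gamma-\eta;D)$, then $p\le C\kappa\delta+CL_g\eta/\Delta_g(\gamma;D)$.
\end{enumerate}
\end{corollary}

\subsection{Interpretation of the bound}

Inequality \eqref{eq:gain} uses only the triangle inequality and the monotonicity of $g$. Three ingredients of the earlier proof have dropped out of it.

\begin{itemize}
\item \emph{Correctly assigned points.} In \cite[Lemma~3.3]{LC}, each of them is allowed to gain $L_g\eta$, which produces the displacement term. Here their prototypes do not move. The Lipschitz constant enters only in \eqref{eq:compare}, to put the result in the form \eqref{eq:LC}.

\item \emph{The cost of the benchmark.} The value $\Ln(\cC^*,\theta^*)$ does not occur in the proof, and so neither does $\dapp$.

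\item \emph{Uniformity over radii.} The penalty in \cite[Lemma~3.2]{LC} is an infimum over all $r\le D$. The gain $G$ involves two values of $g$.
\end{itemize}

\begin{remark}[The informative range]\label{rem:range}
The right side of \eqref{eq:LC} can be below one only if $L_g\eta<\Delta_g(\gamma-\eta;D)$. In that case $G>0$ by \eqref{eq:compare}, so Corollary~\ref{cor:kappa}(i) applies. Moreover, $G>0$ forces $\eta<\gamma/2$ by monotonicity, and then \eqref{eq:dist} shows that $\cC^*$ is the nearest-prototype partition of $\hat\theta$.
\end{remark}

\section{Examples}\label{sec:examples}

We now evaluate the bound for the two standard losses and then turn to exact recovery.

\subsection{Gains for common objectives}

\emph{Squared loss.} For $g(r)=r^2$ we have $G=(\gamma-2\eta)(2D+\gamma)$. Hence, for $\eta<\gamma/2$,
\[
p\le\frac{D^2}{(\gamma-2\eta)(2D+\gamma)}\,\delta .
\]
For $\eta\le\gamma/4$, the coefficient of $\delta$ is at most $\min\{2\kappa,\sqrt\kappa\}$, where $\kappa=D^2/\gamma^2$.

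\smallskip
\noindent\emph{Linear loss.} For $g(r)=r$ we have $G=\gamma-2\eta$, so $p\le D\delta/(\gamma-2\eta)$ for $\eta<\gamma/2$. For $\eta\le\gamma/4$, this is at most $2\kappa\delta$, where $\kappa=D/\gamma$.

\subsection{Exact recovery in a two-cluster model}

Let $k=2$, and suppose that the balance $c_b:=\min_j|C_j^*|/n$ is positive, so that $0<c_b\le1/2$. The next result has no hypothesis on the displacement.

\begin{theorem}[Exact recovery]\label{thm:two}
In each of the following cases, $\cC^*$ is the only minimizer of $\cC\mapsto\min_\theta\Ln(\cC,\theta)$, up to exchanging labels.
\begin{enumerate}
\item[(i)] $g(r)=r^2$, $\mathcal X=\Theta$ is a Euclidean space, and $\gamma^2>\max\{8,\,2/c_b\}\,D^2$.
\item[(ii)] $g(r)=r$, $\gamma>D/c_b$, and either $\mathcal X=\Theta=\mathbb R$, or $\mathcal X$ is any metric space and $\Theta=\{x_1,\dots,x_n\}$.
\end{enumerate}
\end{theorem}

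The condition $\gamma^2>4D^2/c_b$ of \cite[Theorem~4.1(i)]{LC} implies the one in (i). The first alternative in (ii) is \cite[Theorem~4.1(ii)]{LC}. The second is $k$-medoids with benchmark prototypes among the data, a case that their theorem does not cover. The proof is in Appendix~\ref{app:two}.

\section{Discussion}\label{sec:discussion}

The stability theorem holds because a near-optimal solution cannot be improved much by reassigning its points. In fact, the proof of \eqref{eq:gain} works with $\delta\,\OPT$ replaced by
\[
\Ln(\hat\cC,\hat\theta)-\min_{\cC}\Ln(\cC,\hat\theta).
\]
This is the decrease produced by one assignment step, and it can be computed without knowing $\OPT$.

The proof also shows how much rests on the displacement hypothesis. By Remark~\ref{rem:range}, whenever \eqref{eq:LC} is informative, one assignment step recovers the benchmark partition exactly. Like \cite[Theorem~3.4]{LC}, Theorem~\ref{thm:main} takes a bound on $\eta$ as given. Locating the prototypes from the objective value alone is a separate task, and it is the step at which cluster balance enters Theorem~\ref{thm:two}.

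\appendix

\section{Exact recovery and tightness}\label{app}

\subsection{Proof of Theorem~\ref{thm:two}: Exact recovery}\label{app:two}

Let $\hat\cC$ be any minimizing partition. Its value is $\OPT$, which is at most $n\,g(D)$ by \eqref{eq:opt}. We refer to the closed balls of radius $D$ around $\theta_1^*$ and $\theta_2^*$ as the two balls. Points of the same ball are at most $2D$ apart, and points of different balls are at least $\gamma$ apart.

\medskip
\noindent\textbf{Part (i): squared loss.}
For $A\subseteq[n]$, let $\bar x_A$ be the mean of the points indexed by $A$, and let $W(A):=\sum_{i\in A}\|x_i-\bar x_A\|^2$, with $W(\emptyset)=0$. For disjoint nonempty $A$ and $B$, expanding the squares gives the usual variance decomposition
\[
W(A\cup B)=W(A)+W(B)+\frac{|A||B|}{|A|+|B|}\,\|\bar x_A-\bar x_B\|^2 .
\]
The benchmark partition cuts each $\hat C_l$ into two parts. Call them $A_l$ and $B_l$, with $|A_l|\ge|B_l|$, and put $m:=|B_1|+|B_2|$. If $B_l\ne\emptyset$, the two means lie in different balls by convexity, so $W(\hat C_l)\ge W(A_l)+|B_l|\gamma^2/2$. This also holds if $B_l=\emptyset$. Hence
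\begin{equation}\label{eq:merge}
\OPT\ge W(A_1)+W(A_2)+m\gamma^2/2 .
\end{equation}

If $A_1\cup A_2$ were contained in one benchmark cluster, then $B_1\cup B_2$ would contain the other. This would give $\OPT\ge c_bn\gamma^2/2>nD^2$, which is false. So, after relabeling, $\emptyset\ne A_l\subseteq C_l^*$ for $l=1,2$.

Now place the prototypes at $\bar x_{A_1},\bar x_{A_2}$ and use the partition $\cC^*$. Each of the $m$ points outside $A_1\cup A_2$ is within $2D$ of its prototype, so
\[
\OPT\le W(A_1)+W(A_2)+4mD^2 .
\]
Since $\gamma^2/2>4D^2$, comparison with \eqref{eq:merge} gives $m=0$. Thus $\hat\cC=\cC^*$.

\medskip
\noindent\textbf{Part (ii): linear loss.}
Choose optimal prototypes $\hat\theta$ for $\hat\cC$ among the data points. On the line this is possible because a nonempty cluster has a median among its own points, and the prototype of an empty cluster is arbitrary. If both prototypes lay in one ball, the points of the other would cost at least $c_bn\gamma>nD$, which is impossible. So, after relabeling, $\hat\theta_j$ lies in the $j$th ball.

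Each point of $C_j^*$ is then within $2D$ of $\hat\theta_j$, and at distance at least $\gamma>D/c_b\ge2D$ from the other prototype. Unless $\hat\cC=\cC^*$, replacing $\hat\cC$ by $\cC^*$ would strictly lower the objective. \qed

\subsection{Tightness of the stability inequality}

Let $g$ be strictly increasing, and fix $D>0$, $\gamma>0$ and $0\le\eta\le D$ with $\eta<\gamma/2$. We construct an instance with $p>0$ and equality in \eqref{eq:gain}.

On the real line, take $\theta^*=(0,\Delta_0)$ and $\hat\theta=(-\eta,\Delta_0-\eta)$, where $\Delta_0=2D+\gamma$. Let $\Theta$ consist of the entries of these two pairs. The cluster $C_1^*$ has $N$ points at $-\eta$ and one point at $D$. The cluster $C_2^*$ has $N$ points at $\Delta_0-\eta$. The radius, margin and displacement are then $D$, $\gamma$ and $\eta$.

Since $\Theta$ is finite, the cost of omitting a prototype at $-\eta$ or at $\Delta_0-\eta$ tends to infinity with $N$. For large $N$ the optimal prototypes are therefore $\hat\theta$, and $\OPT=g(D+\eta)>0$. Let $\hat\cC$ be obtained from $\cC^*$ by moving the point at $D$ to the second cluster. Then $p=1/n$ and $\Ln(\hat\cC,\hat\theta)=\OPT+G$. This candidate has gap $\delta=G/\OPT$, and both sides of \eqref{eq:gain} equal $G/n$.

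\end{document}
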